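\documentclass[letterpaper,10pt,journal,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\usepackage[hidelinks]{hyperref}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\med}{med}
\DeclareMathOperator{\dist}{dist}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\LL}{\mathcal{L}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}
\title{Adaptive Economic Model Predictive Control for stable linear systems with order-optimal regret under exogenous disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

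\begin{abstract}
We study economic model predictive control (MPC) of open-loop stable linear systems with unknown constant parameters, polytopic input constraints, soft state constraints, and a convex linear-quadratic cost.
Known adaptive economic MPC schemes exceed the cost of the origin, or of a steady state of the estimated model, by at most $O(\sqrt{T(1+E)})$, where $T$ is the time and $E$ the disturbance energy.
We add a few randomly timed step tests and compare with the best input sequence in hindsight for the true system.
For bounded disturbances that do not depend on the controller's random choices, the expected regret is $O(1+E+\sqrt{E\ln T})$, without knowledge of $E$ or $T$.
The constant depends on the plant, and is uniform over the parameter set if the input weight is positive definite.
An example shows that, for $1\le E\le T$, no controller has a better worst-case order, and that deterministic controllers cannot beat the order $\sqrt{ET}$.
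\end{abstract}

\section{Introduction}
Economic model predictive control (MPC) uses the operating cost of a plant as its control objective. How well it does depends on the prediction model, which suggests adapting the model online. However, a model can predict all measured data correctly and still point to the wrong operating point, because optimality depends on the response to inputs that were never applied. Testing such inputs is costly, and disturbances corrupt the tests. This paper determines the order of the resulting loss.

\subsection*{Related work}
\emph{Economic MPC} with an exact model performs on average at least as well as the best steady state~\cite{amrit,angeli}. For known linear systems with quadratic costs, the loss relative to a controller that sees the future disturbances can be kept proportional to their energy~\cite{goel}.

\emph{Adaptive MPC} with a least-mean-square (LMS) estimator achieves a finite $\mathcal L_2$ gain for regulation~\cite{lorenzen}. In~\cite{koehler}, the squared error in tracking a feasible output target is bounded linearly in the disturbance energy, also for nonlinear systems.

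\emph{Adaptive economic MPC:} Our starting point is the work of Degner, Soloperto, Zeilinger, Lygeros, and K\"ohler~\cite{degner} on stable linear systems. They show that the asymptotic average cost is at most the cost of the origin if the disturbances have finite energy~\cite[Thm.~3]{degner}. Over $T$ steps with disturbance energy $E$, their bound on the excess cost is $O(\sqrt{T(1+E)})$~\cite[Thm.~5]{degner}. In~\cite{degner2}, they treat nonlinear systems, hard constraints, and time-varying parameters, and obtain the same rate relative to a steady state of the \emph{estimated} model. Both benchmarks can be worse than the true optimum by an amount linear in $T$. Modifier adaptation~\cite{marchetti,faulwasser} aims at the true optimum, but needs estimates of the plant gradient.

\emph{Online learning} provides regret bounds for unknown systems. Under adversarial disturbances, the rates $T^{2/3}$ for convex costs~\cite{hazan} and $\sqrt T$ for strongly convex costs~\cite{simchowitz} hold against linear policies, up to logarithms. Polynomial rates are also known for learning MPC~\cite{muthirayan,dogan} and for static optimization with a parametric model~\cite{baumgaertner}. For linear bandits, the regret can scale with the square root of the total noise variance, up to logarithms~\cite{zhao}. That result concerns zero-mean noise and has no dynamics.

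\subsection*{Contribution}
We consider the problem class of~\cite{degner}: stable linear systems with constant unknown parameters, bounded disturbances, soft state constraints, and a convex linear-quadratic cost. We propose an adaptive economic MPC (AE-MPC) scheme with step tests and show the following.
\begin{itemize}
\item With a fixed test amplitude, the average cost converges to the optimum of the \emph{true} system for every vanishing disturbance (Theorem~\ref{thm:asymp}).
\item With a self-tuned amplitude and exogenous disturbances, the expected regret against the best input sequence in hindsight is $O(1+E+\sqrt{E\ln T})$, with a plant-dependent constant (Theorem~\ref{thm:trans}). For finite energy, this replaces $\sqrt T$ by $\sqrt{\ln T}$.
\item For $1\le E\le T$, this worst-case order cannot be improved, and deterministic controllers cannot beat $\sqrt{ET}$ (Theorem~\ref{thm:lower}).
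\end{itemize}
The guarantees hold for every prediction horizon. They require neither controllability, nor identifiability, nor a unique or interior optimal input.

We take the LMS update and the form of the terminal cost from~\cite{lorenzen,degner,amrit}, and the gradient correction from~\cite{marchetti,faulwasser}. Randomization against non-stochastic data appears in~\cite{hazan} as random inputs and in~\cite{kale} as random sampling times. The main new ingredient is a rule that sizes the tests according to their cost and the observed disturbance level.

\subsection*{Outline and Notation}
Section~\ref{sec:setup} states the problem and Section~\ref{sec:method} the controller. Section~\ref{sec:theory} proves the guarantees, and Section~\ref{sec:example} gives the example for the lower bounds. Three lemmas are in the Appendix.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|x\|_Q^2=x^\top Qx$, and $[x]_i$ for the $i$-th entry of $x$. The integers from $a$ to $b$ form the set $\mathbb N_{[a,b]}$. For any sequence, $\Delta y_k=y_k-y_{k-1}$. The median is denoted by $\med$, the indicator by $\mathbf 1\{\cdot\}$, and the $n\times n$ identity by $I_n$.

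\section{Problem setup}\label{sec:setup}
The plant is
\begin{equation}\label{eq:sys}
x_{k+1}=A(\theta^*)x_k+B(\theta^*)u_k+w_k,
\end{equation}
with measured state $x_k\in\mathbb R^n$, input $u_k\in\U\subset\mathbb R^m$, and disturbance $w_k$ in a compact set $\mathbb W$. The known maps $A(\cdot),B(\cdot)$ are affine. The unknown parameter $\theta^*$ lies in a known compact polytope $\Theta$. The set $\U$ is a compact polytope with vertices $u^1,\dots,u^p$ and $0\in\U$. By restricting the inputs to its span, we may assume that $\U$ has non-empty interior.

State constraints $Hx\le h$ with $h\ge0$ are penalized in the stage cost
\begin{equation}\label{eq:cost}
\ell(x,u)=\|x\|_Q^2+\|u\|_R^2+q^\top x+r^\top u+\|\max\{Hx-h,0\}\|_\Lambda^2,
\end{equation}
where $Q,R\succeq0$ and $\Lambda\succ0$ is diagonal. This is the cost of~\cite{degner} with the slack variable eliminated. It is convex and has a Lipschitz gradient. With $z=(x,u)$ and $\bar Q=Q+H^\top\Lambda H$, the remainder $D(z,z')=\ell(z)-\ell(z')-\nabla\ell(z')^\top(z-z')$ satisfies
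\begin{equation}\label{eq:breg}
\|u-u'\|_R^2\le D(z,z')\le\|x-x'\|_{\bar Q}^2+\|u-u'\|_R^2 .
\end{equation}

\begin{assumption}[Stability]\label{as:stable}
$A(\theta)$ is Schur stable for every $\theta\in\Theta$.
\end{assumption}

\begin{remark}[Lyapunov functions]
Assumption~\ref{as:stable} stands throughout. It is weaker than the common Lyapunov function required in~\cite{degner}. Let $P(\theta)$ and $P_{\mathrm f}(\theta)$ solve $A(\theta)^\top XA(\theta)-X=-I_n$ and $A(\theta)^\top XA(\theta)-X=-\bar Q$, respectively, and let $G(\theta)=(I_n-A(\theta))^{-1}B(\theta)$. These functions are rational without poles in $\Theta$, hence bounded and Lipschitz on $\Theta$. In particular, $A(\theta)^j$ decays exponentially, uniformly in $\theta$.
\end{remark}

As in~\cite{degner}, we fix a known compact set $\mathbb Z$ that contains the state at all times, for all inputs in $\U$. It exists by stability.

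We abbreviate $A=A(\theta^*)$, $B=B(\theta^*)$, and $G=G(\theta^*)$. The steady-state cost of a model is $f_\theta(u)=\ell(G(\theta)u,u)$. Let $f=f_{\theta^*}$, let $\ell^*=\min_\U f\le f(0)=0$, and let $\U^*$ be the set of minimizers. By Lemma~\ref{lem:growth}, there is always a $c_*>0$ with
\begin{equation}\label{eq:growth}
f(u)-\ell^*\ge c_*\dist(u,\U^*)^2\qquad\forall u\in\U .
\end{equation}
For $T\ge1$, the disturbance energy is $E_T=\sum_{k<T}\|w_k\|^2$, and the regret is
\begin{equation}\label{eq:regret}
\Reg_T=\sum_{k<T}\ell(x_k,u_k)-\min_{u'\in\U^T}\sum_{k<T}\ell(x'_k,u'_k).
\end{equation}
Here, $x'$ solves~\eqref{eq:sys} with input $u'$ and the same $x_0$, $\theta^*$, and $w$. The benchmark thus knows the plant and all future disturbances.

The symbols $c,C>0$ and $\rho\in(0,1)$ denote \emph{uniform} constants, which may change from line to line. They depend on the known problem data and the design parameters, but not on $\theta^*$, the initial values, $w$, or $T$. The same holds for $O(\cdot)$ in the proofs. The symbol $C_*$ denotes a constant of the form $C(1+c_*^{-2})$.

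\section{Proposed Approach}\label{sec:method}
The controller works on two time scales. An LMS filter updates the prediction model at every step (Sec.~\ref{ssec:lms}). Rare step tests provide a target input and an estimate of the true steady-state gradient (Sec.~\ref{ssec:tests}). Both enter the MPC problem (Sec.~\ref{ssec:mpc}).

\subsection{Parameter adaptation}\label{ssec:lms}
Define $\Phi$ by $A(\theta)x+B(\theta)u=A(0)x+B(0)u+\Phi(x,u)\theta$, and choose $\mu>0$ with $\mu\|\Phi\|^2\le1$ on $\mathbb Z\times\U$. Starting from $\hat\theta_0\in\Theta$, let
\begin{equation}\label{eq:lms}
e_k=x_{k+1}-A(\hat\theta_k)x_k-B(\hat\theta_k)u_k,\qquad
\hat\theta_{k+1}=\argmin_{\theta\in\Theta}\|\theta-\hat\theta_k-\mu\Phi(x_k,u_k)^\top e_k\| .
\end{equation}

\begin{proposition}[LMS bounds {\cite[Lemma~5]{lorenzen}, \cite[Prop.~1]{degner2}}]\label{prop:lms}
For any inputs in $\U$,
\[
\sum_{k<T}\|e_k-w_k\|^2\le\frac1\mu\|\hat\theta_0-\theta^*\|^2+E_T,\qquad\|\hat\theta_{k+1}-\hat\theta_k\|\le\sqrt\mu\,\|e_k\| .
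\]
In particular, $\sum_{k<T}\|e_k\|^2\le C(1+E_T)$.
\end{proposition}

\subsection{Step tests and target design}\label{ssec:tests}
Time is divided into epochs $\I_i=\mathbb N_{[k_i,k_{i+1}-1]}$ of length $T_i=2^iT_0$, where $k_0=0$ and $T_0=5p(2n+2)$. Given $T$, we write $K$ for the epoch that contains $T-1$. Thus, $T_K\le T+T_0$ and $K\le C(1+\ln T)$.

Epoch $i$ uses an amplitude $\sigma_i\in(0,1]$, a gain estimate $\hat G_i\in G(\Theta)$, a target $v_i\in\U$, and a uniformly bounded gradient estimate $g_i$ with
\begin{equation}\label{eq:vi}
g_i^\top(u-v_i)\ge0\qquad\forall u\in\U .
\end{equation}
We start with $\sigma_0=1$, $\hat G_0=G(\hat\theta_0)$, $v_0\in\argmin_\U f_{\hat\theta_0}$, and $g_0=\nabla f_{\hat\theta_0}(v_0)$, and we set $\Delta v_0=0$.

\emph{Tests:} The epoch is split into $5p$ blocks, one for each round $l\in\mathbb N_{[1,5]}$ and vertex $a\in\mathbb N_{[1,p]}$. Each block consists of $2^i$ slots of $2n+2$ steps. In every block, one slot is drawn uniformly at random, independently of all other draws. In this slot we apply $v_i$ for $n+1$ steps and then, for $n+1$ steps,
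\begin{equation}\label{eq:test}
v_i+t_{i,a}(u^a-v_i),\qquad t_{i,a}=\frac{\sigma_i^2}{\sigma_i+g_i^\top(u^a-v_i)} .
\end{equation}
By~\eqref{eq:vi}, $c\sigma_i^2\le t_{i,a}\le\sigma_i$, so this input lies in $\U$. Steps in expensive directions are shortened, such that $t_{i,a}g_i^\top(u^a-v_i)\le\sigma_i^2$.

\emph{Fit:} Let $\tau_{l,a}$ be the starting time of the slot drawn in block $(l,a)$. At the end of the epoch, compute
\begin{equation}\label{eq:fit}
\vartheta_i\in\argmin_{\theta\in\Theta}\ \med_l S_l(\theta),\qquad
S_l(\theta)=\sum_{a=1}^p\ \sum_{k=\tau_{l,a}+1}^{\tau_{l,a}+2n+1}\|\Delta x_{k+1}-A(\theta)\Delta x_k-B(\theta)\Delta u_k\|^2,
\end{equation}
with ties broken by a fixed rule. This is a least-median fit, cf.~\cite{rousseeuw}. It amounts to ten convex programs, since the median of five numbers is the smallest maximum of three of them. For the analysis, let $\nu_i=(\med_lS_l(\theta^*))^{1/2}$. This number depends only on the slots of epoch $i$ and on the values $\Delta w_k$ in them.

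\begin{proposition}[Accuracy of the fit]\label{prop:fit}
Let $M_j=A^jB-A(\vartheta_i)^jB(\vartheta_i)$. For every vertex $u^a$,
\begin{equation}\label{eq:acc}
\sum_{j\ge0}\|M_j(u^a-v_i)\|\le\frac{C\nu_i}{t_{i,a}},\qquad
\varepsilon_i:=\sum_{j\ge0}\|M_j\|\le C\min\Big\{1,\frac{\nu_i}{\sigma_i^2}\Big\}.
\end{equation}
\end{proposition}

\begin{proof}
Each of the inequalities $S_l(\theta^*)\le\nu_i^2$ and $S_l(\vartheta_i)\le\nu_i^2$ holds in at least three rounds, so both hold in some round. Consider the test of vertex $a$ in that round, and shift time so that the step $d=t_{i,a}(u^a-v_i)$ occurs at $k=0$. For $|k|\le n$, we have $\Delta u_k=d\,\mathbf 1\{k=0\}$ and $\|\Delta w_k\|\le\nu_i$. With $\tilde A=A-A(\vartheta_i)$ and $\tilde B=B-B(\vartheta_i)$, we also have $\|\tilde A\Delta x_k+\tilde B\Delta u_k\|\le2\nu_i$. Solving $\Delta x_{k+1}=A\Delta x_k+B\Delta u_k+\Delta w_k$ therefore gives
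\[
\tilde AA^{k+n}\Delta x_{-n}+\beta_k=O(\nu_i),\qquad|k|\le n,
\]
where $\beta_k=0$ for $k<0$, $\beta_0=\tilde Bd$, and $\beta_k=\tilde AA^{k-1}Bd$ for $k\ge1$. The indices $k<0$ show that $\tilde AA^j\Delta x_{-n}=O(\nu_i)$ for $j<n$. By the Cayley--Hamilton theorem, this extends to $j\le2n$. Hence, $\beta_0,\dots,\beta_n=O(\nu_i)$.

By the same theorem, $\det(I_n-sA)\sum_{k\ge0}\beta_{k+1}s^k$ is a polynomial in $s$ of degree less than $n$, so its coefficients are $O(\nu_i)$. The eigenvalues of $A$ have modulus at most $\rho$, so the power series coefficients of $1/\det(I_n-sA)$ have absolute sum at most $(1-\rho)^{-n}$. Thus, $\sum_{k\ge0}\|\beta_k\|\le C\nu_i$. Induction gives $M_jd=\sum_{k=0}^jA(\vartheta_i)^{j-k}\beta_k$, which proves the first bound. The second follows from $t_{i,a}\ge c\sigma_i^2$, from the fact that the differences of the vertices span $\mathbb R^m$, and from uniform stability.
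\end{proof}

\emph{Amplitude:} Let $y_k=x_k-\sum_{j<k}A(\vartheta_i)^{k-1-j}B(\vartheta_i)u_j$ be the part of the state that the new fit does not attribute to the inputs. With $u_{-1}=0$, we estimate the disturbance level by
\begin{equation}\label{eq:Yhat}
\hat Y_i=\Big(\sum_{k\in\I_i}\|\Delta y_{k+1}\|^2\Big)^{1/2}+\frac{1+U_i}{(i+1)^2},\qquad
U_i=\Big(\sum_{k<k_{i+1}}\|\Delta u_k\|^2\Big)^{1/2}.
\end{equation}
The fit of epoch $i$ is \emph{accepted} if $\sigma_i=1$ or $\hat Y_i\le\sigma_i^2$. We set
\begin{equation}\label{eq:rule}
(\hat G_{i+1},\sigma_{i+1})=\begin{cases}
\big(G(\vartheta_i),\ \min\{1,\hat Y_i/\sigma_i\}\big)&\text{if the fit is accepted},\\
\big(\hat G_i,\ \min\{1,2\sigma_i\}\big)&\text{otherwise.}
\end{cases}
\end{equation}
The idea is as follows. The tests cost about $\sigma_i^2$, and using their result for one epoch costs about $\hat Y_i^2/\sigma_i^2$. After an accepted fit, the rule makes the next tests as expensive as this loss. We also consider the \emph{fixed-amplitude variant}, in which $\sigma_i=1$ for all $i$ and every fit is accepted.

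\emph{Target:} For $i\ge1$, let $\bar x_{i-1}$ be the mean of $x_k$ over $\I_{i-1}$, and let $\hat f_i(u)=\ell(\bar x_{i-1}+\hat G_i(u-v_{i-1}),u)$. We take the proximal step
\begin{equation}\label{eq:target}
v_i=\argmin_{u\in\U}\Big\{\hat f_i(u)+\frac{\|u-v_{i-1}\|^2}{2\sqrt{T_i}}\Big\},\qquad
g_i=\nabla\hat f_i(v_i)+\frac{\Delta v_i}{\sqrt{T_i}} .
\end{equation}
Then $g_i$ is uniformly bounded, and~\eqref{eq:vi} is the optimality condition.

\subsection{Adaptive Economic MPC scheme}\label{ssec:mpc}
Fix a horizon $N\ge1$ and a weight $\varrho\ge0$ with $R+\varrho I_m\succ0$. For $k\in\I_i$, define
\[
x_k^{\mathrm s}=G(\hat\theta_k)v_i,\qquad
\lambda_k=(I_n-A(\hat\theta_k))^{-\top}\nabla_x\ell(x_k^{\mathrm s},v_i),\qquad
\pi_k=g_i-\nabla f_{\hat\theta_k}(v_i).
\]
The modifier $\pi_k$ replaces the steady-state gradient of the LMS model by the tested one. The MPC problem is
\begin{subequations}\label{eq:mpc}
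\begin{align}
\min_{u_{\cdot|k}\in\U^N}\quad&\sum_{j=0}^{N-1}\Big[\ell(x_{j|k},u_{j|k})+\pi_k^\top u_{j|k}+\varrho\|u_{j|k}-v_i\|^2\Big]+\|x_{N|k}-x_k^{\mathrm s}\|^2_{P_{\mathrm f}(\hat\theta_k)}+\lambda_k^\top x_{N|k}\\
\text{s.t.}\quad&x_{j+1|k}=A(\hat\theta_k)x_{j|k}+B(\hat\theta_k)u_{j|k},\qquad x_{0|k}=x_k .
\end{align}
\end{subequations}
With slack variables for the penalty, this is a convex quadratic program, and it is always feasible. Algorithm~\ref{alg} collects the steps.

\begin{algorithm}
\caption{AE-MPC with step tests}\label{alg}
\begin{algorithmic}[0]
\State Choose $\mu,N,\varrho,\hat\theta_0$ and initialize $\sigma_0,\hat G_0,v_0,g_0$.
\For{$i=0,1,\dots$}
\State Draw the $5p$ test slots of epoch $i$.
\For{$k\in\I_i$}
\State In a test slot, apply the test input. Otherwise, solve~\eqref{eq:mpc} and apply $u_{0|k}$.
\State Measure $x_{k+1}$ and compute $\hat\theta_{k+1}$ from~\eqref{eq:lms}.
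\EndFor
\State Compute $\hat G_{i+1},\sigma_{i+1}$ from~\eqref{eq:fit}, \eqref{eq:Yhat}, \eqref{eq:rule}, and then $v_{i+1},g_{i+1}$ from~\eqref{eq:target}.
\EndFor
\end{algorithmic}
\end{algorithm}

We measure the distance of the closed loop from its target by
\[
\psi_k=\|x_k-Gv_i\|+\|u_k-v_i\|+\big(g_i^\top(u_k-v_i)\big)^{1/2}\quad(k\in\I_i),\qquad b_i=\|\bar x_{i-1}-Gv_{i-1}\| .
\]

\begin{proposition}[Robustness]\label{prop:mpc}
For either variant, all disturbances, and all slots,
\begin{gather}
\sum_{k<T}\psi_k^2\le C\Big(1+E_T+\sum_{i=1}^K\big(\sigma_i^2+\|\Delta v_i\|^2\big)\Big),\label{eq:psi}\\
\sum_{i=1}^KT_ib_i^2\le C(1+E_T),\qquad U_i^2\le C(i+1+E_T)\quad\text{for }i<K.\label{eq:bU}
\end{gather}
\end{proposition}

\begin{proof}
\emph{Rotated problem:} Let $k\in\I_i$, $z^{\mathrm s}=(x_k^{\mathrm s},v_i)$, $\zeta_{j|k}=x_{j|k}-x_k^{\mathrm s}$, $\zeta_k=\zeta_{0|k}$, and $\eta_j=u_{j|k}-v_i$. The definition of $\lambda_k$ gives
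\[
\nabla\ell(z^{\mathrm s})^\top(\zeta_{j|k},\eta_j)=\lambda_k^\top(\zeta_{j|k}-\zeta_{j+1|k})+\nabla f_{\hat\theta_k}(v_i)^\top\eta_j .
\]
Up to a term that does not depend on the inputs, the objective in~\eqref{eq:mpc} is therefore
\begin{equation}\label{eq:rot}
\sum_{j<N}\Big[D\big(z^{\mathrm s}+(\zeta_{j|k},\eta_j),z^{\mathrm s}\big)+g_i^\top\eta_j+\varrho\|\eta_j\|^2\Big]+\|\zeta_{N|k}\|^2_{P_{\mathrm f}(\hat\theta_k)} .
\end{equation}
Let $V_k$ be its minimum, which is also defined during tests. By~\eqref{eq:breg} and~\eqref{eq:vi}, each bracket is at least $g_i^\top\eta_j+c\|\eta_j\|^2\ge0$. The choice $\eta\equiv0$ gives $V_k\le C\|\zeta_k\|^2$. Hence, the optimal $\eta_j$, $\zeta_{j|k}$, and $(g_i^\top\eta_j)^{1/2}$ are all $O(\|\zeta_k\|)$.

\emph{Candidate solution:} Call $k$ regular if it is neither a test step nor the last step of an epoch. For regular $k$, shift the optimal $\eta$ and append $0$. Evaluate this candidate with the data of time $k$ and the initial deviation $\zeta_{1|k}$. By~\eqref{eq:breg} and the definition of $P_{\mathrm f}$, its cost is at most $V_k-c\|u_k-v_i\|^2$.

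By Proposition~\ref{prop:lms}, passing to the data of time $k+1$ changes the model, $z^{\mathrm s}$, $P_{\mathrm f}$, and the initial deviation by $O(\|e_k\|)$. The same then holds for all predicted deviations. Since $D(z+d,z)=\int_0^1(\nabla\ell(z+td)-\nabla\ell(z))^\top d\,\mathrm dt$ and $\nabla\ell$ is Lipschitz, we obtain
\[
V_{k+1}\le V_k-c\|u_k-v_i\|^2+C\|e_k\|(\|\zeta_k\|+\|e_k\|).
\]
Moreover, $\zeta_{k+1}=A(\hat\theta_k)\zeta_k+B(\hat\theta_k)(u_k-v_i)+O(\|e_k\|)$. As $P$ is Lipschitz and $\zeta_{k+1}$ is bounded, Young's inequality gives
\[
\|\zeta_{k+1}\|^2_{P(\hat\theta_{k+1})}\le\|\zeta_k\|^2_{P(\hat\theta_k)}-\tfrac12\|\zeta_k\|^2+C\|u_k-v_i\|^2+C\|e_k\|^2 .
\]
Let $W_k=V_k+c'\|\zeta_k\|^2_{P(\hat\theta_k)}$ with a small uniform $c'>0$. Then $c\|\zeta_k\|^2\le W_k\le C\|\zeta_k\|^2$, and $\sqrt{W_{k+1}}\le\rho\sqrt{W_k}+C\|e_k\|$ for regular $k$.

\emph{Remaining steps:} For $k\in\I_i$, set
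\[
s_k=\|e_k\|+\|w_k\|+\sigma_i\mathbf 1\{k\text{ is a test step}\}+\|\Delta v_i\|\mathbf 1\{k=k_i\}.
\]
At every step, $\|u_k-v_i\|+(g_i^\top(u_k-v_i))^{1/2}\le C(\|\zeta_k\|+s_k)$, and thus $\sqrt{W_{k+1}}\le C(\sqrt{W_k}+s_k+s_{k+1})$. Each epoch has at most $T_0+1$ irregular steps, so an interval of length $l$ contains $O(\ln(l+1))$ of them. They inflate the contraction factor $\rho^l$ only by a polynomial in $l$, which we absorb by enlarging $\rho<1$. Finally, $x_k-Gv_i$ follows the stable dynamics $A$, driven by $B(u_k-v_i)$, $w_k$, and the jumps $G\Delta v_i$. Together,
\begin{equation}\label{eq:iss}
\psi_k\le C\rho^k+C\sum_{j=0}^k\rho^{k-j}s_j .
\end{equation}

Young's convolution inequality and Proposition~\ref{prop:lms} yield~\eqref{eq:psi}. Applying~\eqref{eq:psi} at time $k_{i+1}\le T$ bounds $U_i$. Since $s_j$ is bounded, \eqref{eq:iss} also gives
\[
T_{i-1}b_i\le\sum_{k\in\I_{i-1}}\psi_k\le C+C\sum_{k\in\I_{i-1}}(\|e_k\|+\|w_k\|).
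\]
By the Cauchy--Schwarz inequality, $T_ib_i^2\le C/T_i+C\sum_{k\in\I_{i-1}}(\|e_k\|^2+\|w_k\|^2)$. Summing over $i$ completes the proof.
\end{proof}

\section{Theoretical Analysis}\label{sec:theory}
We first derive a bound that holds for every choice of slots and use it to prove asymptotic optimality (Sec.~\ref{ssec:asymp}). Averaging over the slots gives the transient bound (Sec.~\ref{ssec:trans}). Section~\ref{ssec:disc} compares the results with earlier guarantees.

\subsection{Asymptotic performance}\label{ssec:asymp}
We use the standard rotated cost~\cite{angeli}, built from the true plant. Fix $u^*\in\U^*$ and define
\begin{gather*}
z^*=(Gu^*,u^*),\qquad g^*=\nabla f(u^*),\qquad\lambda^*=(I_n-A)^{-\top}\nabla_x\ell(z^*),\\
\gamma(u)=g^{*\top}(u-u^*),\qquad L(x,u)=D((x,u),z^*)+\gamma(u).
\end{gather*}
For $u\in\U$, we have $L(x,u)\ge\gamma(u)\ge0$ and $L(Gu,u)=f(u)-\ell^*$. Every trajectory of~\eqref{eq:sys} satisfies $(I_n-A)(x_k-Gu^*)=x_k-x_{k+1}+B(u_k-u^*)+w_k$. Since $g^*=B^\top\lambda^*+\nabla_u\ell(z^*)$, it follows that
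\begin{equation}\label{eq:identity}
\sum_{k<T}\ell(x_k,u_k)=T\ell^*+\LL_T+\lambda^{*\top}\Big(x_0-x_T+\sum_{k<T}w_k\Big),\qquad\LL_T:=\sum_{k<T}L(x_k,u_k).
\end{equation}
The benchmark in~\eqref{eq:regret} obeys the same identity, with the same $w$ and a non-negative rotated cost. Hence,
\begin{equation}\label{eq:regL}
\Reg_T\le\LL_T+C .
\end{equation}

Let $\phi_i=f(v_i)-\ell^*\ge\gamma(v_i)$. A non-negative function $F$ with Lipschitz gradient satisfies $\|\nabla F\|^2\le CF$, and hence $F(z)\le2F(z')+C\|z-z'\|^2$. Applied to $f-\ell^*-\gamma$ and to $D(\cdot,z^*)$, this gives
\begin{equation}\label{eq:self}
\|\nabla f(v_i)-g^*\|^2\le C\phi_i,\qquad D((x_k,u_k),z^*)\le2\phi_i+C\psi_k^2\quad(k\in\I_i).
\end{equation}

For $i\ge1$, let $j=j(i)<i$ be the last epoch before $i$ whose fit was accepted. It exists because $\sigma_0=1$, and $\hat G_i=G(\vartheta_j)$. Set $\omega_0=1$ and
\begin{equation}\label{eq:errors}
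\kappa_i=\frac{\nu_j}{\sigma_j^2},\qquad
\omega_i=\min\{1,\kappa_i\}+b_i+T_i^{-1/2},\qquad
\delta_i=\kappa_i(\sigma_j+\sqrt{\omega_j}),\qquad
\alpha_i=b_i+\delta_i+\omega_i^2+\omega_{i-1}^2 .
\end{equation}
Here, $\kappa_i$ bounds the gain error in all directions, and $\delta_i$ bounds it in directions without first-order cost. Both $b_i$ and $\omega_i$ are uniformly bounded. Lemma~\ref{lem:grad} shows that $\phi_i\le C\omega_i$ and that the gradient error $\tilde g_i=\nabla\hat f_i(v_i)-\nabla f(v_i)$ satisfies
\begin{equation}\label{eq:grad}
|\tilde g_i^\top(u-v_i)|\le C\alpha_i\|u-v_i\|+\tfrac14\big(\gamma(u)+\gamma(v_i)\big)\qquad\forall u\in\U .
\end{equation}

\begin{proposition}[Pathwise bound]\label{prop:path}
For either variant, all disturbances, and all slots,
\begin{subequations}
\begin{align}
\LL_T&\le C_*\Big(1+E_T+\sum_{i=1}^K\big(\sigma_i^2+T_i\alpha_i^2\big)\Big),\label{eq:patha}\\
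\LL_T&\le C\Big(\sqrt T+E_T+\sum_{i=1}^KT_i\big(\alpha_i+\alpha_i^2\big)\Big).\label{eq:pathb}
\end{align}
\end{subequations}
\end{proposition}

\begin{proof}
\emph{Stage cost:} Let $k\in\I_i$ with $i\ge1$. By~\eqref{eq:target}, $g^*=g_i-\tilde g_i-\Delta v_i/\sqrt{T_i}-(\nabla f(v_i)-g^*)$. We multiply by $u_k-v_i$ and use~\eqref{eq:self} and~\eqref{eq:grad}:
\[
\gamma(u_k)-\gamma(v_i)\le\psi_k^2+\tfrac14\big(\gamma(u_k)+\gamma(v_i)\big)+C\Big(\alpha_i+\frac{\|\Delta v_i\|}{\sqrt{T_i}}+\sqrt{\phi_i}\Big)\psi_k .
\]
With~\eqref{eq:self}, this gives $L(x_k,u_k)\le C(\phi_i+\alpha_i^2+\|\Delta v_i\|^2/T_i+\psi_k^2)$. Epoch $0$ contributes at most $C$. By~\eqref{eq:psi},
\begin{equation}\label{eq:inter}
\LL_T\le C\Big(1+E_T+\sum_{i=1}^K\big(\sigma_i^2+T_i\alpha_i^2+T_i\phi_i+\|\Delta v_i\|^2\big)\Big).
\end{equation}

\emph{Targets:} Let $u\in\U^*$, so that $\gamma(u)=0$. Convexity and~\eqref{eq:vi} give $\phi_i\le(g_i-\nabla f(v_i))^\top(u-v_i)$. By~\eqref{eq:target} and~\eqref{eq:grad},
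\begin{equation}\label{eq:prox}
\tfrac34\phi_i\le C\alpha_i\|u-v_i\|+T_i^{-1/2}\Delta v_i^\top(u-v_i).
\end{equation}
In particular, $\phi_i\le C(\alpha_i+T_i^{-1/2})$. Since $\sigma_i$ and $\Delta v_i$ are bounded and $\sum_{i\le K}\sqrt{T_i}\le C\sqrt T$, inequality~\eqref{eq:inter} implies~\eqref{eq:pathb}.

Next, let $u$ be the point of $\U^*$ nearest to $v_{i-1}$, at distance $d$. Then~\eqref{eq:prox} implies
\[
\|\Delta v_i\|^2-d\|\Delta v_i\|\le C\sqrt{T_i}\,\alpha_i(\|\Delta v_i\|+d).
\]
Thus, either $\|\Delta v_i\|\le2d$ or $\|\Delta v_i\|\le C\sqrt{T_i}\alpha_i$. By~\eqref{eq:growth}, $c_*d^2\le\phi_{i-1}\le C\omega_{i-1}$. Furthermore, $\omega_{i-1}\le T_i\omega_{i-1}^4+T_i^{-1/3}\le T_i\alpha_i^2+T_i^{-1/3}$.

Finally, let $u$ be the point of $\U^*$ nearest to $v_i$. Then~\eqref{eq:growth} and~\eqref{eq:prox} give $c_*T_i\phi_i\le C(T_i\alpha_i^2+\|\Delta v_i\|^2)$. Altogether,
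\[
T_i\phi_i+\|\Delta v_i\|^2\le C_*\big(T_i\alpha_i^2+T_i^{-1/3}\big),
\]
and~\eqref{eq:patha} follows from~\eqref{eq:inter}.
\end{proof}

\begin{theorem}[Asymptotic optimality]\label{thm:asymp}
Let Assumption~\ref{as:stable} hold and suppose that $w_k\to0$. For every choice of slots, the fixed-amplitude variant of Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:avg}
\lim_{T\to\infty}\frac1T\sum_{k<T}\ell(x_k,u_k)=\ell^*\le0 .
\end{equation}
Under any input sequence in $\U$, the limit inferior of this average is at least $\ell^*$.
\end{theorem}

\begin{proof}
In this variant, $\kappa_i=\nu_{i-1}\le C\max_{k\in\I_{i-1}}\|w_k\|\to0$. We also have $E_T/T\to0$, so $b_i\to0$ by~\eqref{eq:bU}. Hence, $\alpha_i\to0$, and~\eqref{eq:pathb} gives $\LL_T/T\to0$. Both claims now follow from~\eqref{eq:identity} and $L\ge0$.
\end{proof}

\subsection{Transient performance bound}\label{ssec:trans}
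A disturbance of small energy is small at most times, so a randomly timed test is likely to be accurate. This argument requires that the disturbance does not react to the tests.

\begin{assumption}[Exogenous disturbances]\label{as:exo}
The disturbance is an arbitrary sequence in $\mathbb W$ that is fixed before the slots are drawn.
\end{assumption}

Expectations are taken over the slots only. The disturbance need not be random or have zero mean. Its distribution over the epochs enters through
\[
F_T=\sum_{i=0}^K\Big(\sum_{k\in\I_i,\,k<T}\|w_k\|^2\Big)^{1/2}\le\sqrt{(K+1)E_T}.
\]

\begin{theorem}[Regret bound]\label{thm:trans}
Let Assumptions~\ref{as:stable} and~\ref{as:exo} hold. For all $T\ge1$, Algorithm~\ref{alg} with the rule~\eqref{eq:rule} satisfies $\E\Reg_T\le C_*(1+E_T+F_T)$. In particular,
\begin{equation}\label{eq:main}
\E\Reg_T\le C_*\big(1+E_T+\sqrt{E_T\ln T}\big).
\end{equation}
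If $R\succ0$, then $C_*$ can be chosen independently of $\theta^*$. For every $R\succeq0$, we also have, with a uniform constant,
\begin{equation}\label{eq:unif}
\E\Reg_T\le C\sqrt{T(1+E_T)} .
\end{equation}
All of these bounds hold for $\E\LL_T$ as well.
\end{theorem}

\begin{proof}
By~\eqref{eq:regL}, it suffices to bound $\E\LL_T$. Let $x^0$ solve~\eqref{eq:sys} from $x_0$ with zero input, and define the deterministic numbers $Y_i=(\sum_{k\in\I_i}\|\Delta x^0_{k+1}\|^2)^{1/2}$. Let $\xi_i=1+T_i\nu_i^2/Y_i^2$, or $\xi_i=1$ if $Y_i=0$. Lemma~\ref{lem:noise} states that
\begin{equation}\label{eq:noise}
T_i\nu_i^2\le\xi_iY_i^2,\qquad\E\xi_i^{5/2}\le C,\qquad\sum_{i<K}Y_i^2\le C(1+E_T),\qquad\sum_{i<K}Y_i\le C(1+F_T).
\end{equation}
We call a non-negative random sequence $(r_i)_{1\le i\le K}$ \emph{negligible} if $\sum_i\E r_i\le C(1+E_T)$. We will show that, for some negligible sequence,
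\begin{equation}\label{eq:goal}
\E\big[\sigma_i^2+T_i\alpha_i^2\big]\le CY_{i-1}+\E r_i,\qquad1\le i\le K .
\end{equation}

\emph{Cost of the tests:} Since $\hat Y_i\ge(i+1)^{-2}$, induction in~\eqref{eq:rule} gives $\sigma_i\ge(i+1)^{-2}$. The signal $y$ in~\eqref{eq:Yhat} satisfies $\Delta y_k-\Delta x_k^0=\sum_{j<k}M_{k-1-j}\Delta u_j$. Young's convolution inequality, \eqref{eq:acc}, and~\eqref{eq:noise} yield
\begin{equation}\label{eq:cert}
\Big|\hat Y_i-\frac{1+U_i}{(i+1)^2}-Y_i\Big|\le\varepsilon_iU_i,\qquad
\varepsilon_i\le C\min\Big\{1,\ (i+1)^4Y_i\sqrt{\xi_i/T_i}\Big\}.
\end{equation}
The rule~\eqref{eq:rule} ensures $\sigma_{i+1}^2\le4\hat Y_i$, as the three possible cases show:
\begin{itemize}
\item If $\sigma_i=1$, then $\sigma_{i+1}^2=\min\{1,\hat Y_i^2\}\le\hat Y_i$.
\item If $\hat Y_i\le\sigma_i^2$, then $\sigma_{i+1}^2\le\hat Y_i^2/\sigma_i^2\le\hat Y_i$.
\item Otherwise, $\sigma_{i+1}^2\le4\sigma_i^2<4\hat Y_i$.
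\end{itemize}
For $1\le i\le K$, we have $U_{i-1}\le C\sqrt{i(1+E_T)}$ by~\eqref{eq:bU} and $Y_{i-1}\le C\sqrt{1+E_T}$ by~\eqref{eq:noise}. Since $T_i$ grows exponentially, \eqref{eq:cert} gives
\begin{equation}\label{eq:sigma}
\sigma_i^2\le4Y_{i-1}+C\sqrt{\xi_{i-1}}\;i^{-3/2}(1+E_T).
\end{equation}

\emph{Error of the estimate in use:} Let $j=j(i)$. Suppose first that $\hat Y_j>\sigma_j$. Acceptance then requires $\sigma_j=1$, and hence $\sigma_{j+1}=1$. The fit of epoch $j+1$ is therefore also accepted, so $i=j+1$ and
\begin{equation}\label{eq:coarse}
T_i\kappa_i^2\le2\xi_{i-1}Y_{i-1}^2 .
\end{equation}

Suppose now that $\hat Y_j\le\sigma_j$, so that $\sigma_{j+1}=\hat Y_j/\sigma_j$. From $U_j\le(j+1)^2\hat Y_j$ and~\eqref{eq:cert}, we get
\[
Y_j\le\hat Y_j\big(1+(j+1)^2\varepsilon_j\big).
\]
We use this inequality twice. With $\varepsilon_j\le C$ and $\hat Y_j\le1$, it gives $Y_j\le C(j+1)^2$. Then~\eqref{eq:cert} implies $(j+1)^2\varepsilon_j\le C(j+1)^8\sqrt{\xi_j/T_j}\le C\sqrt{\xi_j}$, and so $Y_j\le C\sqrt{\xi_j}\,\hat Y_j$.

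The fits of epochs $j+1,\dots,i-1$ were rejected. Their amplitudes are thus below one and double from epoch to epoch, which gives $\sigma_i\ge2^{i-j-2}\sigma_{j+1}$. Consequently,
\begin{equation}\label{eq:fine}
T_i\sigma_j^2\kappa_i^2=2^{i-j}\frac{T_j\nu_j^2}{\sigma_j^2}\le C2^{i-j}\xi_j^2\sigma_{j+1}^2\le C2^{j-i}\xi_j^2\sigma_i^2,
\qquad T_i\kappa_i^2\le C2^{j-i}(j+1)^4\xi_j^2 .
\end{equation}

\emph{Expectations:} The index $j(i)$ is random, so we sum over all of its possible values. From~\eqref{eq:coarse} and~\eqref{eq:fine},
\begin{subequations}
\begin{align}
T_i\kappa_i^2&\le C\xi_{i-1}Y_{i-1}^2+Ci^4\sum_{j<i}2^{j-i}\xi_j^2,\label{eq:e1}\\
T_i\min\{1,\kappa_i\}^4&\le C\xi_{i-1}Y_{i-1}^2+Ci^5T_i^{-1/4}\sum_{j<i}\xi_j^{5/2},\label{eq:e2}\\
T_i\delta_i^2&\le C\xi_{i-1}Y_{i-1}^2+C\sum_{j<i}2^{j-i}\xi_j^2\big(\sigma_i^2+(j+1)^4\omega_j\big).\label{eq:e3}
\end{align}
\end{subequations}
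For~\eqref{eq:e2}, we bounded $\min\{1,\kappa_i\}^4$ by $\kappa_i^2$ in the first case and by $\kappa_i^{5/2}$ in the second.

By~\eqref{eq:noise}, the right side of~\eqref{eq:e2} is negligible. By~\eqref{eq:bU}, so is $T_ib_i^2$. Since $b_i$ is bounded, $T_i\omega_i^4$ and $T_i\omega_{i-1}^4$ are negligible too. It remains to treat the sum in~\eqref{eq:e3}.

From~\eqref{eq:e1} and~\eqref{eq:bU}, we get $\E\omega_j\le C(j+1)^2\sqrt{(1+E_T)/T_j}$ for $j\le K$. The variable $\omega_j$ is determined by the slots of the epochs before $j$, and $\xi_j$ by those of epoch $j$. They are thus independent, and
\[
\sum_{i=1}^K\sum_{j<i}2^{j-i}(j+1)^4\,\E[\xi_j^2\omega_j]\le C\sqrt{1+E_T}\sum_{j\ge0}(j+1)^6T_j^{-1/2}\le C(1+E_T).
\]
H\"older's inequality and~\eqref{eq:noise} give $\E[\xi_j^2\xi_{i-1}^{1/2}]\le C$. By~\eqref{eq:sigma}, both $\E\sigma_i^2$ and $\E[\xi_j^2\sigma_i^2]$ are then at most $CY_{i-1}+Ci^{-3/2}(1+E_T)$. This proves~\eqref{eq:goal}.

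\emph{Conclusion:} Summing~\eqref{eq:goal} and using~\eqref{eq:noise}, we obtain
\[
\sum_{i=1}^K\E\big[\sigma_i^2+T_i\alpha_i^2\big]\le C(1+E_T+F_T).
\]
With~\eqref{eq:patha}, this proves the first bound. Inequality~\eqref{eq:main} follows from $K\le C(1+\ln T)$. If $R\succ0$, Lemma~\ref{lem:growth} allows $c_*=\lambda_{\min}(R)$.

Inequality~\eqref{eq:goal} also gives $\E[T_i\alpha_i^2]\le C(1+E_T)$, and hence $\E[T_i\alpha_i]\le C\sqrt{T_i(1+E_T)}$. Since $E_T\le CT$, we have $1+E_T+F_T\le C\sqrt{T(1+E_T)}$. Now~\eqref{eq:unif} follows from~\eqref{eq:pathb}.
\end{proof}

\begin{corollary}[Disturbance classes]\label{cor}
In the setting of Theorem~\ref{thm:trans}, the following hold.
\begin{enumerate}
\item If $\sum_k\|w_k\|<\infty$, then $\sup_T\E\Reg_T<\infty$.
\item If $\sum_k\|w_k\|^2<\infty$, then $\E\Reg_T=O(\sqrt{\ln T})$, and~\eqref{eq:avg} holds almost surely.
\item If $E_T\le\bar w^2T$ for all $T$, then $\E\Reg_T\le C_*(1+\bar w^2T)$.
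\end{enumerate}
\end{corollary}

\begin{proof}
The first claim follows from $\sqrt{E_T}\le F_T\le\sum_k\|w_k\|$. In the second case, \eqref{eq:main} gives the rate and also $\sum_j2^{-j}\E\LL_{2^j}<\infty$. Since $\LL_T$ is non-negative and non-decreasing, $\LL_T/T\to0$ almost surely, and~\eqref{eq:identity} yields~\eqref{eq:avg}. In the third case, $F_T\le\bar w\sum_{i\le K}\sqrt{k_{i+1}}\le C\bar w\sqrt T\le C(1+\bar w^2T)$.
\end{proof}

\subsection{Discussion}\label{ssec:disc}
Theorem~\ref{thm:asymp} strengthens~\cite[Thm.~3]{degner} under weaker assumptions. The bound $0$ becomes the optimal value $\ell^*$, finite energy is relaxed to $w_k\to0$, and no common Lyapunov function is needed.

If $E_T\le\bar w^2T$, then~\eqref{eq:identity} and~\eqref{eq:unif} bound the expected cost by $T\ell^*+C(\bar wT+\sqrt T)$. This has the form of~\cite[Thm.~5]{degner}, with the true optimum in place of the origin. Corollary~\ref{cor} goes further for the regret: the $\sqrt T$ term disappears and the dependence on $\bar w$ is quadratic. The term of the cost that is linear in $w$ is the same for all controllers, by~\eqref{eq:identity}.

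These gains have a price. The transient bounds hold in expectation and need Assumption~\ref{as:exo}, which excludes disturbances that depend on the state or input, such as unmodeled dynamics. Section~\ref{sec:example} shows that both randomization and a restriction of this kind are necessary. For singular $R$, we do not claim that $C_*$ is uniform over $\Theta$. The constants are not optimized, and they do not vanish when $\hat\theta_0=\theta^*$. We also do not treat the nonlinear dynamics, hard state constraints, or time-varying parameters of~\cite{degner2}.

\section{Analytical example}\label{sec:example}
One small system shows both why tests are needed and why~\eqref{eq:main} is sharp.

\subsubsection*{Model and setup}
Let $\Theta=\mathbb W=[-1,1]^2$, $\U=[-1,1]^3$, and $x_0=0$, with no state constraints. Write $\bar u=([u]_1,[u]_2)$ and consider
\begin{equation}\label{eq:ex}
x_{k+1}=\begin{bmatrix}\theta^{*\top}\bar u_k\\ [u_k]_3\end{bmatrix}+w_k,\qquad\ell(x,u)=\|u\|^2-2[x]_1+[x]_2^2 .
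\end{equation}
Here, $A(\theta)=0$ and $R=I_3$. The system therefore belongs to the class of~\cite{degner}, and~\eqref{eq:main} holds with a uniform constant. The problem separates into two parts, one per state, each with non-negative regret. Completing the square in the first part gives
\begin{equation}\label{eq:exreg}
\Reg_T\ge\sum_{k<T-1}\|\bar u_k-\theta^*\|^2 .
\end{equation}

\subsubsection*{Results and comparison}
Take $\hat\theta_0=0$ and $w\equiv0$. The scheme of~\cite{degner} applies $u_k=0$, sees no prediction error, and never changes its estimate. Its cost is $0$, which is also the optimal steady-state cost of the estimated model. However, $\ell^*=-\|\theta^*\|^2$, so its regret grows linearly whenever $\theta^*\ne0$. Algorithm~\ref{alg} has bounded expected regret in this situation.

In the next result, a controller is any causal, possibly randomized, state feedback with memory and values in $\U$. It may know $T$ and $E$.

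\begin{theorem}[Lower bounds]\label{thm:lower}
Consider~\eqref{eq:ex} with $T\ge3$ and $0<E\le T$. For every controller, there are $\theta^*\in\Theta$ and a fixed disturbance sequence with $E_T\le E$ such that
\[
\E\Reg_T\ge c\big(E+\sqrt{E\ln T}\big),
\]
where $c>0$ is an absolute constant. For a deterministic controller, they can be chosen such that $\Reg_T\ge\sqrt{ET}/6$.
\end{theorem}

\begin{proof}
For the first claim, we draw $(\theta^*,w)$ at random, independently of the controller's random choices, with $E_T\le E$ surely. Some realization then attains at least the average regret.

\emph{The term $E$:} Let $[w_k]_1=0$ and $[w_k]_2=\pm\sqrt{E/T}$, with independent fair signs. For each $k<T-1$, any controller has $\E\big[[u_k]_3^2+([u_k]_3+[w_k]_2)^2\big]\ge E/T$, whereas the benchmark pays $E/(2T)$. Hence, $\E\Reg_T\ge E/3$. It remains to prove a bound of order $\sqrt{E\ln T}$ when $E\le2\ln T$.

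\emph{The term $\sqrt{E\ln T}$:} We use the van Trees argument~\cite{gill}. As in~\cite{rusmevichientong,keskin}, information is gained only through suboptimal inputs. The rate comes from spreading the disturbance energy evenly over all time scales.

Let $\varphi,\eta_0,\eta_1,\dots$ be independent with density $\chi(t)=\cos^2(\pi t/2)$ on $[-1,1]$. Under this density, $\chi'/\chi$ has mean $0$ and variance $\pi^2$. Set
\[
\theta^*=(\cos\varphi,\sin\varphi),\qquad w_k=(s_k\eta_k,0),\qquad s_k=\frac{\epsilon}{\sqrt{k+1}},\qquad\epsilon=\sqrt{\frac{E}{2\ln T}}\le1 .
\]
Then $E_T\le\epsilon^2(1+\ln T)\le E$. Define $r_k=\E\|\bar u_k-\theta^*\|^2$ and $J_k=1+\sum_{j<k}r_j/s_j^2$.

Given the controller's random choices, the inputs are functions of the past states. The joint density of $\varphi,[x_1]_1,\dots,[x_k]_1$ is then
\[
\chi(\varphi)\prod_{j<k}s_j^{-1}\chi\big(([x_{j+1}]_1-\theta^{*\top}\bar u_j)/s_j\big).
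\]
It is continuously differentiable and compactly supported in $\varphi$. With $\theta^\perp=(-\sin\varphi,\cos\varphi)$, its logarithmic derivative is
\[
\Sigma=\frac{\chi'}{\chi}(\varphi)-\sum_{j<k}\frac{\chi'}{\chi}(\eta_j)\,\frac{(\bar u_j-\theta^*)^\top\theta^\perp}{s_j} .
\]
The terms are martingale differences, so $\E\Sigma^2\le\pi^2J_k$. Choose $\hat\varphi\in[-1,1]$ such that $(\cos\hat\varphi,\sin\hat\varphi)$ is nearest to $\bar u_k$. Then $|\hat\varphi-\varphi|\le\pi\|\bar u_k-\theta^*\|$. Integration by parts in $\varphi$ gives $\E[(\hat\varphi-\varphi)\Sigma]=1$. By the Cauchy--Schwarz inequality, $\pi^4r_k\ge1/J_k$.

Let $t_k=\epsilon/(k+1)\le1$. Exchanging the order of summation and using $J_0=1$, we get
\[
\sum_{k<T-1}r_k\ge\sum_{k=1}^{T-2}(s_{k-1}^2-s_k^2)(J_k-1)\ge\sum_{k<T-1}t_k^2(J_k-1).
\]
Since $t_k^2(J_k-1)+1/J_k\ge2t_k-t_k^2\ge t_k$, the two estimates add up to
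\[
(1+\pi^4)\sum_{k<T-1}r_k\ge\sum_{k<T-1}t_k\ge\epsilon\ln T=\sqrt{E\ln T/2}.
\]
With~\eqref{eq:exreg}, this proves the first claim.

\emph{Deterministic controllers:} Let $\epsilon=(E/T)^{1/4}\le1$. Run the controller with $\theta^*=0$ and $w\equiv0$, and let $S=\sum_{k<T-1}\|\bar u_k\|^2$. If $S\ge(T-1)\epsilon^2/4$, then~\eqref{eq:exreg} gives $\Reg_T\ge\sqrt{ET}/6$. Otherwise, use the recorded inputs to define $w_k=(-\epsilon[u_k]_1,0)$ for $k<T-1$ and $w_k=0$ afterwards, and take $\theta^*=(\epsilon,0)$. The energy is at most $\epsilon^2S\le E$. Up to time $T-1$, the controller sees the same states and applies the same inputs. By~\eqref{eq:exreg},
\[
\Reg_T\ge(T-1)\epsilon^2/2-S\ge(T-1)\epsilon^2/4\ge\sqrt{ET}/6 .\qedhere
\]
\end{proof}

By Theorems~\ref{thm:trans} and~\ref{thm:lower}, the minimax expected regret for~\eqref{eq:ex} has the exact order $E+\sqrt{E\ln T}$ for $1\le E\le T$. In particular, a bound $C(1+E_T)$, as known for tracking~\cite{koehler}, is impossible for general economic costs.

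\begin{remark}[Reactive disturbances]
If $w_k$ may depend on $u_k$, the last argument also applies to randomized controllers. One of its two cases has probability at least $1/2$. In the second case, use $w_k=(-\epsilon[u_k]_1,0)$ and switch it off before its energy would exceed $E$. This gives $\E\Reg_T\ge\sqrt{ET}/12$, so Assumption~\ref{as:exo} cannot be dropped from~\eqref{eq:main}.
\end{remark}

\section{Conclusion}
A logarithmic number of step tests lets adaptive economic MPC reach the optimal average cost of an unknown stable linear plant under vanishing disturbances. With random timing, a self-tuned amplitude, and exogenous disturbances, the expected regret is $O(1+E+\sqrt{E\ln T})$. For $1\le E\le T$, this order is optimal in the worst case. Open questions include hard state constraints, nonlinear dynamics, and the best rate that is uniform over $\Theta$ when $R$ is singular.

\section*{Appendix}
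The first lemma is classical, cf.~\cite{li}, and is proved for completeness.

\begin{lemma}[Quadratic growth]\label{lem:growth}
For every $\theta^*\in\Theta$, inequality~\eqref{eq:growth} holds with some $c_*>0$. If $R\succ0$, it holds with $c_*=\lambda_{\min}(R)$.
\end{lemma}

\begin{proof}
The second claim follows from $f(u)-\ell^*=L(Gu,u)$ and~\eqref{eq:breg}. In general, introduce a slack $s\ge HGu-h$. Minimizing $f$ then amounts to minimizing a function $\|y\|_M^2+a^\top y$, $M\succeq0$, over a polyhedron in $y=(u,s)$. Let $y^*$ be a minimizer. The optimality gap of a feasible $y$ is
\[
\epsilon=\|y-y^*\|_M^2+(2My^*+a)^\top(y-y^*),
\]
and both terms are non-negative. The minimizers are thus the feasible points with $M(y-y^*)=0$ and $(2My^*+a)^\top(y-y^*)=0$. By Hoffman's bound~\cite{hoffman}, the distance to the solution set of a consistent system of linear equations and inequalities is at most a constant times its violation. Here, the violation is at most a constant times $\sqrt\epsilon+\epsilon$. For $s=\max\{HGu-h,0\}$, we have $\epsilon=f(u)-\ell^*$, which is bounded on $\U$. The claim follows.
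\end{proof}

\begin{lemma}[Gradient error]\label{lem:grad}
For either variant, all disturbances, and all slots, $\phi_i\le C\omega_i$ for $i\ge0$, and~\eqref{eq:grad} holds for $i\ge1$.
\end{lemma}

\begin{proof}
\emph{Coarse bounds:} Let $i\ge1$ and $\tilde G=\hat G_i-G$. The model $\hat f_i$ assigns to $v_i$ the state $Gv_i+(\bar x_{i-1}-Gv_{i-1})+\tilde G\Delta v_i$. Since $\nabla\ell$ is Lipschitz,
\begin{equation}\label{eq:gtilde}
\tilde g_i=\tilde G^\top\nabla_x\ell(Gv_i,v_i)+O\big(b_i+\|\tilde G\Delta v_i\|\big).
\end{equation}
As $G(\theta)=\sum_{l\ge0}A(\theta)^lB(\theta)$, Proposition~\ref{prop:fit} gives $\|\tilde G\|\le C\min\{1,\kappa_i\}$. Hence, $\|g_i-\nabla f(v_i)\|\le C\omega_i$. Convexity, \eqref{eq:vi}, and~\eqref{eq:self} now imply
\begin{equation}\label{eq:crude}
\gamma(v_i)\le\phi_i\le(g_i-\nabla f(v_i))^\top(u^*-v_i)\le C\omega_i,\qquad\|g_i-g^*\|\le C\sqrt{\omega_i}.
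\end{equation}
These bounds also hold for $i=0$, because $\omega_0=1$.

\emph{Directional bound:} Let $j=j(i)$. By~\eqref{eq:crude} and $\gamma(v_j)\ge0$, we have $g_j^\top(u^a-v_j)\le\gamma(u^a)+C\sqrt{\omega_j}$. With~\eqref{eq:test} and~\eqref{eq:acc}, this gives
\[
\|\tilde G(u^a-v_j)\|\le C\kappa_i\big(\sigma_j+g_j^\top(u^a-v_j)\big)\le C\delta_i+C\kappa_i\gamma(u^a).
\]
Fix a triangulation of $\U$ that uses only its vertices. Its barycentric coordinates $\chi_a(u)\ge0$ are continuous and piecewise affine, hence Lipschitz. They satisfy $\sum_a\chi_a(u)=1$ and $\sum_a\chi_a(u)u^a=u$, so $\sum_a\chi_a(u)\gamma(u^a)=\gamma(u)$. For $u,u'\in\U$, write $u-u'=\sum_a(\chi_a(u)-\chi_a(u'))(u^a-v_j)$. The modulus of each coefficient is bounded both by $C\|u-u'\|$ and by $\chi_a(u)+\chi_a(u')$. Therefore,
\begin{equation}\label{eq:dir}
\|\tilde G(u-u')\|\le C\delta_i\|u-u'\|+C\kappa_i\big(\gamma(u)+\gamma(u')\big).
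\end{equation}

\emph{Conclusion:} Suppose that $\kappa_i\le c_0$, where $c_0\le1$ is a small uniform constant. Then $\kappa_i\le\omega_i$, so~\eqref{eq:crude} and~\eqref{eq:dir} give $b_i+\|\tilde G\Delta v_i\|\le C\alpha_i$. By~\eqref{eq:gtilde} and~\eqref{eq:dir},
\[
|\tilde g_i^\top(u-v_i)|\le C\alpha_i\|u-v_i\|+Cc_0\big(\gamma(u)+\gamma(v_i)\big).
\]
This is~\eqref{eq:grad} once $Cc_0\le1/4$. If instead $\kappa_i>c_0$, then $\alpha_i\ge c_0^2$, and~\eqref{eq:grad} holds because $\tilde g_i$ is bounded.
\end{proof}

\begin{lemma}[Disturbances at random times]\label{lem:noise}
Under Assumptions~\ref{as:stable} and~\ref{as:exo}, the bounds~\eqref{eq:noise} hold.
\end{lemma}

\begin{proof}
For $k\ge1$, we have $\Delta w_k=\Delta x^0_{k+1}-A\Delta x^0_k$. Each slot of epoch $i$ is drawn with probability $2^{-i}$, so
\[
\E S_l(\theta^*)\le2^{-i}\sum_{k=k_i+1}^{k_{i+1}-1}\|\Delta w_k\|^2\le CY_i^2/T_i .
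\]
In particular, $Y_i=0$ implies $\nu_i=0$, and $T_i\nu_i^2\le\xi_iY_i^2$ always holds. The five variables $S_l(\theta^*)$ are independent, and their median exceeds a level only if three of them do. Markov's inequality gives $\mathbb P(\xi_i>1+s)\le Cs^{-3}$ for $s>0$. Thus, $\E\xi_i^{5/2}\le C$.

Let $a_i=(\sum_{k\in\I_i}\|w_k\|^2)^{1/2}$. By stability,
\[
Y_i\le C\big(\|x^0_{k_i}\|+a_i\big),\qquad\|x^0_{k_{i+1}}\|_{P(\theta^*)}\le\rho\|x^0_{k_i}\|_{P(\theta^*)}+Ca_i .
\]
Hence, $Y_i\le C\rho^i+C\sum_{j\le i}\rho^{i-j}a_j$. The last two bounds follow from Young's convolution inequality, since $\sum_{i<K}a_i^2\le E_T$ and $\sum_{i<K}a_i\le F_T$.
\end{proof}

\end{document}
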